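\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,mathrsfs}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{exa}{Example}
\newtheorem{defn}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Fs}{\mathscr{F}}
\newcommand{\Ks}{\mathscr{K}}
\newcommand{\Ns}{\mathscr{N}}
\newcommand{\As}{\mathscr{A}}
\newcommand{\Cs}{\mathscr{C}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Ph}{\widehat{P}}
\newcommand{\ep}{\varepsilon}
\DeclareMathOperator{\tr}{trace}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\wt}{wt}

\begin{document}

\title{A Tur\'an Theorem for Universal Rigidity\\ in Sparse Random Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Two vertices of a bar framework are universally linked if their distance is the same in every framework, of any dimension, with the same edge lengths. The framework is universally rigid if all pairs are universally linked. Call a graph $r$-universally rigid if all of its frameworks in general position in $\R^r$ are universally rigid.

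We study this property for the random graph of average degree $\lambda$ and for its subgraphs, in all dimensions $r$ up to a constant times $\lambda/\log\lambda$. This range is optimal up to the constant. We prove the following. (i) After the deletion of any fraction $(1-\ep)/(r+1)$ of the edges, every framework in general position has a linear number of pairwise universally linked vertices. (ii) If $\lambda$ is at least a large constant times $\log n$ and at most that fraction is deleted at each vertex, then the remaining graph is $r$-universally rigid. Each of its frameworks in general position then has a positive semidefinite stress matrix of maximum rank with the Strong Arnold Property. (iii) The random graph itself is $r$-universally rigid exactly when its minimum degree is at least $r+1$. The fraction $1/(r+1)$ in (i) and (ii) is best possible.
\end{abstract}

\section{Introduction and Main Results}

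Let $H$ be a simple graph on the vertices $1,\ldots,n$. A \emph{bar framework} $(H,p)$ in $\R^r$ places vertex $i$ at a point $p^i\in\R^r$. It is in \emph{general position} if every $r+1$ of these points are affinely independent. We always assume that $n\geq r+2$. Let $D_p=(\|p^i-p^j\|^2)$. A framework $(H,q)$, in any dimension, is \emph{equivalent} to $(H,p)$ if $D_q$ and $D_p$ agree on the edges of $H$. A pair $\{i,j\}$ is \emph{universally linked} if $(D_q)_{ij}=(D_p)_{ij}$ for all such $q$, and $(H,p)$ is \emph{universally rigid} if this holds for all pairs. A universally rigid framework can be recovered from its edge lengths by solving a semidefinite feasibility problem.

The usual certificate of universal rigidity is a \emph{stress matrix}. This is a symmetric matrix $\Omega$ that vanishes on the missing edges of $H$ and satisfies $\Omega\one=0$ and $\sum_j\Omega_{ij}p^j=0$ for all $i$. It has the \emph{Strong Arnold Property} (SAP) if $\Omega Y\neq0$ for every nonzero symmetric $Y$ that vanishes on the diagonal and on the edges of $H$. The next theorem extends a criterion of Connelly \cite{con}.

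\begin{thm}[Alfakih \cite{alf}]\label{thmalf}
A framework that has a nonzero positive semidefinite stress matrix with the SAP is universally rigid.
\end{thm}

In distance geometry the points are unknown. One therefore wants graphs for which this certificate exists wherever the points are. We call $H$ \emph{$r$-universally rigid} if every framework $(H,p)$ in general position in $\R^r$ is universally rigid. The standard examples are the $(r+1)$-lateration graphs \cite{aty}, which grow from a clique on $r+2$ vertices. No combinatorial characterization is known, even for generic frameworks on the line \cite{jn,djs}.

Throughout the paper, $G$ is the random graph on $n$ vertices in which each pair is an edge independently with probability $\rho=\rho(n)$, and $\lambda=n\rho\geq3$. An event holds \emph{with high probability} (w.h.p.) if its probability tends to $1$ as $n\to\infty$. For \emph{global} rigidity, where $q$ must also lie in $\R^r$, the generic case is understood.

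\begin{thm}[Lew, Nevo, Peled and Raz \cite{lnpr}]
For fixed $r$, w.h.p.\ the generic frameworks of $G$ in $\R^r$ are globally rigid if and only if $G$ has minimum degree at least $r+1$.
\end{thm}

Such a graph has at least one universally rigid generic framework \cite{cgt}. This says nothing about its other frameworks, because universal rigidity is not a generic property. On the line, Montgomery, Nenadov, Portier and Szab\'o \cite{mnps} showed that minimum degree two makes all injective frameworks of $G$ globally rigid.

Our results hold simultaneously for all integers $r\geq1$ with
\begin{equation}\label{range}
r+1\leq c\,\frac{\lambda}{\log\lambda}.
\end{equation}
In each of them the subgraph and the points may be chosen after $G$ is known. The first main result concerns universally linked pairs.

\begin{thm}\label{main1}
For every $0<\ep<1$ there are $c,\gamma>0$ such that w.h.p.\ the following holds for all $r$ satisfying (\ref{range}). Let $H$ be obtained from $G$ by deleting at most a fraction $(1-\ep)/(r+1)$ of its edges. Then every framework $(H,p)$ in general position in $\R^r$ has at least $\gamma n$ vertices any two of which are universally linked.
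\end{thm}

The fraction $1/(r+1)$ is the one in Tur\'an's theorem for the clique $K_{r+2}$. However, Theorem~\ref{main1} applies when $\lambda$ is a constant of order $r\log r$, and then $H$ need not contain a triangle. The second main result bounds the deletions at each vertex.

\begin{thm}\label{main2}
For every $0<\ep<1$ there is $c>0$ such that, if $\lambda\geq c^{-1}\log n$, then w.h.p.\ the following holds for all $r$ satisfying (\ref{range}). Let $H$ be obtained from $G$ by deleting at most a fraction $(1-\ep)/(r+1)$ of the edges at each vertex. Then $H$ is $r$-universally rigid. Moreover, every framework $(H,p)$ in general position in $\R^r$ is infinitesimally rigid and has a positive semidefinite stress matrix of rank $n-r-1$ with the SAP.
\end{thm}

In particular, the points are still determined when half that fraction of the measured lengths at each vertex is arbitrarily corrupted. Also, taking $\lambda=\log^2n$ and deleting one edge from each short cycle gives $r$-universally rigid graphs of arbitrarily large girth, which were asked for in \cite{djs}. When no edges are deleted we obtain an exact criterion.

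\begin{thm}\label{main3}
There is $c>0$ such that w.h.p.\ the following holds for all $r$ satisfying (\ref{range}). The graph $G$ is $r$-universally rigid if and only if its minimum degree is at least $r+1$. In that case the last assertion of Theorem~\ref{main2} holds for $G$.
\end{thm}

Thus, for fixed $r$, the threshold is $\lambda=\log n+r\log\log n$. The three theorems are proved at the end of Section~\ref{seczero}. The next example shows that their hypotheses cannot be relaxed.

\begin{exa}\label{exsharp}
By Lemma~\ref{lemcol} below, an $(r+1)$-colourable graph has an open set of frameworks in $\R^r$ in which no missing edge is universally linked.

Split the vertices of any graph into $r+1$ classes so as to minimize the number of edges inside classes. Each vertex then has at most a fraction $1/(r+1)$ of its edges inside its own class, and deleting these edges leaves an $(r+1)$-colourable graph. Hence Theorems~\ref{main1} and~\ref{main2} fail for $\ep=0$.

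If $\rho\leq1/2$ and $\lambda\to\infty$, then w.h.p.\ the chromatic number of $G$ is at most $\lambda/\log\lambda$ \cite{bol,luc}. Hence (\ref{range}) is optimal apart from the value of $c$.
\end{exa}

Consequently, for $(1+\ep)\log n\leq\lambda\leq n/2$, the largest $r$ for which $G$ is $r$-universally rigid has order $\lambda/\log\lambda$. We do not determine the leading constant. By comparison, generic rigidity persists up to dimensions of order $\lambda$ \cite{klm}.

The closest earlier work concerns the inertia bound of spectral graph theory. Kwan and Wigderson \cite{kw} conjectured, and Chen and Zhang \cite{cz} proved, that for $\rho=1/2$ every weighted adjacency matrix of $G$ has at least a constant times $n/\log n$ nonnegative eigenvalues. In our language, this gives a \emph{nonzero} positive semidefinite stress matrix for every framework of that graph in the range (\ref{range}). Corollary~\ref{corend} extends the real case of their theorem to the sparse graphs and subgraphs of Theorem~\ref{main1}.

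We end this section with the idea of the proofs. If $(H,q)$ is equivalent to $(H,p)$, then $Y=D_q-D_p$ vanishes on $H$ and has at most $k=r+1$ positive eigenvalues. We must show that such a matrix either has a large zero principal submatrix or is nonzero on nearly a fraction $1/k$ of the edges of $G$. The difficulty is that its entries can have very different sizes.

\begin{exa}
Split the vertices into $k$ equal classes, and each class into two halves. For $i\neq j$, let $Y_{ij}=1$ if $i$ and $j$ lie in opposite halves of one class, and let $Y_{ij}=\theta$ if they lie in the same half. Let all other entries be $0$. For $0<\theta<1$ this matrix has $k$ positive and $n-k$ negative eigenvalues. Its support has density about $1/k$, but as $\theta\to0$ half of the support ceases to contribute to any norm of $Y$.
\end{exa}

We therefore rescale $Y$ so that its small eigenvalues become visible, and truncate the large entries that result (Section~\ref{secwt}). We then prove that $G$ samples the truncated entries fairly, although the entries themselves are unbounded (Section~\ref{secsam}).

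\subsection{Notation}

We write $k=r+1$ and $t=n/k$. Under (\ref{range}),
\begin{equation}\label{eqt}
t\geq\rho t=\lambda/k\geq c^{-1}\log\lambda\geq c^{-1}.
\end{equation}
$E(H)$ is the edge set of $H$, and $\one$ is the vector of ones. For a matrix $A$, the null space is $\Ns(A)$, the pseudoinverse is $A^+$, and the operator and Frobenius norms are $\|A\|$ and $\|A\|_F$. For a list $L$ of row indices, with repetitions allowed, $A_L$ is the matrix formed by those rows. For symmetric $A$, the principal submatrix on $U$ is $A[U]$, the number of positive eigenvalues is $n_+(A)$, and $A\succeq0$ ($A\succ0$) means that $A$ is positive semidefinite (definite). Logarithms are natural.

\section{Preliminaries}

This section reduces our problems to a statement about one convex cone and lists the tools that we use.

\subsection{The Configuration Spectrahedron and a Cone Containing It}

Let $\mathcal{Y}(H)$ be the space of symmetric matrices that vanish on the diagonal and on $E(H)$. Suppose that $p^1,\ldots,p^n$ affinely span $\R^r$. A symmetric matrix with zero diagonal is a Euclidean distance matrix if and only if it is negative semidefinite on $\one^\perp$. So the matrices $D_q-D_p$, with $(H,q)$ equivalent to $(H,p)$, form the set
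\[
\Fs=\{Y\in\mathcal{Y}(H): z^T(D_p+Y)z\leq0\ \text{ for all } z\in\one^\perp\}.
\]
This is the \emph{Cayley configuration spectrahedron} of \cite{alf}.

Let $\Ph$ be the $n\times k$ matrix with rows $((p^i)^T,1)$. The \emph{Gale space} of $p$ is $\Ns(\Ph^T)$. For $z\in\one^\perp$ we have $z^TD_pz=-2\|\sum_iz_ip^i\|^2$, which vanishes exactly on the Gale space.

\begin{defn}
For any $n\times k$ matrix $\Ph$, let
\[
\Ks(H,\Ph)=\{Y\in\mathcal{Y}(H): z^TYz\leq0\ \text{ for all } z\in\Ns(\Ph^T)\}.
\]
We call $\Ph$ \emph{uniform} if every $k$ of its rows are linearly independent.
\end{defn}

Thus $\Ks(H,\Ph)$ is a convex cone containing $\Fs$, and general position means that $\Ph$ is uniform.

\begin{lem}\label{lemcone}
If $\Ks(H,\Ph)=\{0\}$, then $(H,p)$ is universally rigid and infinitesimally rigid, and it has a positive semidefinite stress matrix of rank $n-r-1$ with the SAP.
\end{lem}

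\begin{proof}
We have $\Fs=\{0\}$, which is universal rigidity. If $q$ is an infinitesimal motion, then the matrix with entries $(p^i-p^j)^T(q^i-q^j)$ lies in $\mathcal{Y}(H)$ and its quadratic form vanishes on the Gale space. So this matrix is zero, and the motion is trivial.

Let the columns of $Z$ be a basis of the Gale space. The subspace $\{Z^TYZ:Y\in\mathcal{Y}(H)\}$ contains no nonzero semidefinite matrix. By the Farkas lemma for the semidefinite cone, it is orthogonal to some $\Psi\succ0$. Then $\Omega=Z\Psi Z^T$ is a positive semidefinite stress matrix of rank $n-r-1$. If $Y\in\mathcal{Y}(H)$ and $\Omega Y=0$, then $Z^TY=0$, so $Y\in\Ks(H,\Ph)$ and $Y=0$.
\end{proof}

The next lemma is a known obstruction in geometric form. The same matrix appears in a remark of Alon in \cite{kw}; see also \cite{gs}.

\begin{lem}\label{lemcol}
If $H$ is $(r+1)$-colourable, then there is a nonempty open set of configurations $p$ in $\R^r$ for which no missing edge of $(H,p)$ is universally linked.
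\end{lem}

\begin{proof}
Take a colouring with $r+1$ nonempty classes, and place the classes at the vertices of a simplex. Let $Y_{ij}=1$ if $i\neq j$ have the same colour, and $Y_{ij}=0$ otherwise. Then $Y\in\mathcal{Y}(H)$, and $z^TYz=-\|z\|^2$ on the Gale space. So $Y$ is negative definite on the Gale space of every nearby configuration $p$. For such $p$ and small $s>0$, the matrix $D_p+sY$ is negative definite on $\one^\perp$. Hence $\Fs$ has an interior point in $\mathcal{Y}(H)$.
\end{proof}

\subsection{Isotropic Vectors}

On $\R^k\times\R^k\times\R^n$ consider the symmetric bilinear form
\[
[(a,w,b),(a',w',b')]=a^Tw'+w^Ta'-b^Tb'.
\]
It is negative definite on the subspace $w=-a$, which has codimension $k$. Therefore
\begin{equation}\label{eqdim}
\text{a subspace on which $[\cdot,\cdot]$ is positive semidefinite has dimension at most $k$.}
\end{equation}

\begin{lem}\label{lemiso}
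Let $\Ph$ be uniform with rows $a_1,\ldots,a_n$, and let $Y\in\Ks(H,\Ph)$.
\begin{enumerate}
\item There are vectors $x_i=(a_i,w_i,b_i)$ such that $Y_{ij}=[x_i,x_j]$ for all $i,j$.
\item If $|I|=k$ and $Y[I]=0$, then $Y[N]=0$ for $N=\{j:Y_{ij}=0\text{ for all }i\in I\}$.
\end{enumerate}
\end{lem}

\begin{proof}
Let $\Pi=\Ph\Ph^+$. Then $(I_n-\Pi)Y(I_n-\Pi)=-BB^T$ for some $B$. Moreover, $Y+BB^T=\Pi X+X^T\Pi$ with $X=Y-Y\Pi/2$. So $Y=\Ph W^T+W\Ph^T-BB^T$ for some $W$, which is Statement 1.

The vectors $x_i$, $i\in I$, span a $k$-dimensional subspace on which the form vanishes. If $j\in N$, then the form still vanishes after $x_j$ is adjoined, since $Y_{jj}=0$. By (\ref{eqdim}), $x_j$ lies in that subspace. This gives Statement 2.
\end{proof}

\subsection{Three Tools}

Call an $n\times n$ matrix $F$ \emph{$K$-bounded} if $F_{ij}=u_i^Tv_j$ for some vectors with $\|u_i\|^2,\|v_j\|^2\leq K$. The following is the dual form of Grothendieck's inequality, whose constant is less than $2$ \cite{pis}.

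\begin{thm}[Grothendieck]\label{thmgro}
If $F$ is $K$-bounded, then $F/(2K)$ is a convex combination of the matrices $xy^T$ with $x,y\in\{-1,1\}^n$.
\end{thm}

\begin{thm}[Warren \cite{war}, see also \cite{alo}]\label{thmwar}
If $m\geq\ell$, then $m$ real polynomials of degree at most $d$ in $\ell$ variables take at most $(8edm/\ell)^\ell$ sign patterns in $\{-,0,+\}^m$.
\end{thm}

The third tool is the lower barrier argument of Batson, Spielman and Srivastava \cite{bss}. We include the proof of the form that we need.

\begin{lem}\label{lembss}
Let $X$ have $m$ rows and rank at most $R$, where $R$ is a positive integer. There is a list $L$ of $6R$ rows such that $C=X(X_L)^+$ satisfies
\[
X=CX_L,\qquad \|C\|^2\leq m/R,\qquad \|C\|_F^2\leq m.
\]
\end{lem}

\begin{proof}
Since $\rank C\leq R$, it suffices to find $L$ with $X_L^TX_L\succeq(R/m)X^TX$. We may assume that $X\neq0$ and, after a change of basis in the row space, that the rows $v_i$ satisfy $\sum_iv_iv_i^T=I$.

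Start with $A=0$ and $\ell=-R/m$. We maintain the conditions $B=(A-\ell I)^{-1}\succ0$ and $\tr B\leq m$. Let $h=1/(3m)$ and $B_1=(A-(\ell+h)I)^{-1}$. Then $B\preceq B_1\preceq\frac32B$. Put $g=\tr B_1-\tr B=h\tr(BB_1)$, so that $g\leq h\tr B_1^2$. We get
\[
\sum_iv_i^TB_1^2v_i=\tr B_1^2\geq3mg\geq g(m+\tr B_1)=g\sum_i(1+v_i^TB_1v_i).
\]
So some $i$ has $v_i^TB_1^2v_i\geq g(1+v_i^TB_1v_i)$. By the Sherman--Morrison formula, replacing $(A,\ell)$ by $(A+v_iv_i^T,\ell+h)$ preserves both conditions. After $6R$ steps, $\ell=R/m$.
\end{proof}

\section{The Truncated Weight of a Matrix}\label{secwt}

Let $\phi(x)=\min\{1,x^2\}$. The \emph{weight} $\wt(A)$ of a matrix or vector $A$ is the sum of $\phi$ over its entries. Since $\min\{1,|x|\}$ is subadditive,
\begin{equation}\label{eqtri}
\sqrt{\wt(A+B)}\leq\sqrt{\wt(A)}+\|B\|_F.
\end{equation}
We first relate weight to inertia. We then give two ways of rescaling a matrix.

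\subsection{A Tur\'an Inequality for Positive Eigenvalues}

The proof of the next lemma uses the symmetrization of Motzkin and Straus \cite{ms}.

\begin{lem}\label{lemtur}
If $M$ is a symmetric matrix of order $m$ with unit diagonal, then $n_+(M)\geq m^2/\wt(M)$.
\end{lem}

\begin{proof}
Among the probability vectors that minimize $f(w)=\sum_{i,j}\phi(M_{ij})w_iw_j$, choose $w$ with the smallest support. Then $f(w)\leq\wt(M)/m^2$. If $\phi(M_{ij})=1$ for two distinct indices in the support, then $f$ is affine along transfers of mass between $i$ and $j$. One of the two could then be removed from the support without increasing $f$. So $\phi(M_{ij})=M_{ij}^2$ throughout the support.

The matrix $A=(\sqrt{w_iw_j}\,M_{ij})$ therefore has $\|A\|_F^2=f(w)$. Hence
\[
1=(\tr A)^2\leq n_+(A)\|A\|_F^2\leq n_+(M)\wt(M)/m^2.\qedhere
\]
\end{proof}

\subsection{Two Scalings}

Matrices in $\Ks(H,\Ph)$ have zero diagonal. The first scaling will create a unit diagonal by adding a positive semidefinite matrix of small norm. It is related to Forster's scaling \cite{for} and to the leverage score reweighting of \cite{coh}.

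\begin{lem}\label{lemridge}
Let $b_1,\ldots,b_n\in\R^n$ and $\tau>0$. There are a partition $V_0\cup V_1$ of $\{1,\ldots,n\}$, numbers $d_i>0$ for $i\in V_1$, and a matrix $0\preceq\Theta\preceq I_n$ such that:
\begin{enumerate}
\item $\rank(I_n-\Theta)\leq2n/\tau$, and $\Theta b_i=0$ for $i\in V_0$.
\item The matrix $(d_id_j\,b_i^T\Theta b_j)_{i,j\in V_1}$ has unit diagonal and operator norm at most $\tau$.
\end{enumerate}
\end{lem}

\begin{proof}
Let $V_0$ maximize $2|S|/\tau-\rank\{b_i:i\in S\}$ over all subsets $S$. Let $\Pi$ be the orthogonal projection with null space $\operatorname{span}\{b_i:i\in V_0\}$, and let $c_i=\Pi b_i$. Comparing $V_0$ with $\emptyset$ and with $V_0\cup S$ gives
\begin{equation}\label{eqrank}
\rank(I_n-\Pi)\leq2|V_0|/\tau,\qquad\rank\{c_i:i\in S\}\geq2|S|/\tau\quad(S\subseteq V_1).
\end{equation}
For $u\in\R^{V_1}$ put
\[
A(u)=\sum_{i\in V_1}e^{u_i}c_ic_i^T,\qquad f(u)=\log\det(I_n+A(u))-\frac1\tau\sum_{i\in V_1}u_i.
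\]
By the Cauchy--Binet formula there is $\alpha>0$ such that $\det(I_n+A(u))\geq\alpha\exp(\sum_{i\in S}u_i)$ whenever the $c_i$, $i\in S$, are linearly independent. Choose $S$ greedily among the indices with $u_i>0$, in decreasing order of $u_i$. For each $x>0$, this set contains a basis of $\{c_i:u_i>x\}$. Integrating (\ref{eqrank}) over $x$ gives $\sum_{i\in S}u_i\geq(2/\tau)\sum_i\max\{u_i,0\}$. Thus $f(u)\geq\log\alpha+\sum_i|u_i|/\tau$, and $f$ has a minimizer $u$. With $A=A(u)$, stationarity says that
\begin{equation}\label{eqlev}
e^{u_i}c_i^T(I_n+A)^{-1}c_i=1/\tau\qquad(i\in V_1).
\end{equation}
Summing gives $\tr A(I_n+A)^{-1}=|V_1|/\tau$. So $A$ has at most $2|V_1|/\tau$ eigenvalues greater than $1$.

Let $g(x)=1/\max\{1,x\}$ and $\Theta=\Pi g(A)$. The two factors commute, and Statement 1 follows. Put $d_i^2=\tau e^{u_i}$. The matrix in Statement 2 then has norm $\tau\|Ag(A)\|\leq\tau$. Its diagonal entries are at least $1$, by (\ref{eqlev}) and $g(x)\geq1/(1+x)$. Decrease the $d_i$ until these entries equal $1$. This does not increase the norm.
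\end{proof}

The second scaling limits the weight of each row.

\begin{lem}\label{lemcap}
Let $Y$ be symmetric with zero diagonal, and let $\Lambda>0$. There are $\mu_1,\ldots,\mu_n\in(0,1]$ such that each row $i$ of $(\mu_i\mu_jY_{ij})$ has weight at most $\Lambda$, with equality if $\mu_i<1$.
\end{lem}

\begin{proof}
The continuously differentiable function
\[
\sum_{i<j}\int_{-\infty}^{u_i+u_j}\phi(e^xY_{ij})\,dx-\Lambda\sum_iu_i
\]
is at least $\Lambda\sum_i|u_i|$ on the orthant $u\leq0$, so it has a minimizer there. Put $\mu_i=e^{u_i}$. The $i$th partial derivative is $\sum_j\phi(\mu_i\mu_jY_{ij})-\Lambda$. At the minimizer it is nonpositive, and it is zero if $u_i<0$.
\end{proof}

\section{Sampling Matrices of Nearly Low Rank}\label{secsam}

In this section we show that the edges of $G$ receive their share of the weight of every matrix in the following class. No bound on the entries is assumed.

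\begin{defn}
For a positive integer $K$, let $\Cs(k,K)$ consist of the matrices $Y=M-Q$ of order $n$ such that $M$ is symmetric of rank at most $Kk$, the matrix $Q\succeq0$ has trace at most $n$, and every row of $Y$ and of $M$ has weight at most $Kt$.
\end{defn}

\begin{thm}\label{thmsam}
For every $K$ and every $0<\eta<1$ there is $c>0$ such that w.h.p.
\begin{equation}\label{eqsam}
\sum_{\{i,j\}\in E(G)}\phi(Y_{ij})\geq\rho\sum_{i<j}\phi(Y_{ij})-\eta\rho nt
\end{equation}
for all $k$ with $2\leq k\leq c\lambda/\log\lambda$ and all $Y\in\Cs(k,K)$.
\end{thm}

\subsection{A Description with Few Parameters}

A matrix of rank $Kk$ has about $Kkn$ parameters, which is too many for a union bound. We show that $O(n)$ parameters suffice, up to a bounded matrix. For exact zero patterns, counting by sparse row and column bases is due to Golovnev, Regev and Weinstein \cite{grw}. Our matrices need not be sparse.

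Let $\As(k,K)$ be the set of matrices
\begin{equation}\label{eqA}
A=S\,(S_L^TS_L)^{-1}S_L^T\,S'.
\end{equation}
Here $L$ is a list of at most $Kk$ indices, $S$ has $n$ rows, $S_L$ has full column rank, and $S'$ is $|L|\times n$. The matrices $S$ and $S'$ together have at most $Kn$ nonzero entries. We allow $S$ to have no columns, and then $A=0$.

\begin{lem}\label{lemstr}
For every $K$ and every $0<\eta<1$ there is an integer $K'$ with the following property. For each $Y\in\Cs(k,K)$ there are a set $U$ with $|U|\geq(1-\eta)n$, a matrix $A\in\As(k,K')$ and a $K'$-bounded matrix $F$ such that $Y_{ij}=A_{ij}+F_{ij}$ for all $i,j\in U$.
\end{lem}

\begin{proof}
Implied constants depend only on $K$ and $\eta$. Apply Lemma~\ref{lembss} to $M$ with $R=Kk$. This gives a list $L_1$ of length $6R$ and a matrix $C_1$ with $\|C_1\|^2\leq t$ and $\|C_1\|_F^2\leq n$. Since $M$ is symmetric, $M=(M_{L_1})^TC_1^T$.

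Write $(M_{L_1})^T=S_1+B$, where $S_1$ contains the entries of absolute value greater than $1$ and $B$ contains the others. The weight of this matrix is at most $6RKt=O(n)$. So $S_1$ has $O(n)$ nonzero entries and $\|B\|_F^2=O(n)$. There is therefore a set $U_1$ of at least $(1-\eta/2)n$ indices for which the rows of $B$ have norm $O(1)$. The corresponding rows of $N=BC_1^T$ have squared norm $O(t)$.

Replace the rows of $S_1$ outside $U_1$ by zero, and let $S$ consist of a maximal linearly independent set of columns of the result. Since $M-N=S_1C_1^T$, there is a matrix $X$ such that $M-N$ and $SX$ agree in the rows $U_1$. Apply Lemma~\ref{lembss} to these rows of $S$, with rank bound $6R$. This gives a list $L$ of $36R$ indices in $U_1$ such that $C=S(S_L)^+$ satisfies $S=CS_L$ and $\|C\|_F^2\leq n$. In particular, $S_L$ has full column rank. In the rows $U_1$ we now have
\[
M-N=C(M_L-N_L).
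\]
Split $M_L=S'+B'$ into large and small entries as before. Then $S'$ has $O(n)$ nonzero entries and $\|B'\|_F^2=O(n)$. Because $L$ lies in $U_1$, we also have $\|N_L\|_F^2=O(Rt)=O(n)$. In the rows $U_1$,
\[
Y=CS'+\bigl(C(B'-N_L)+BC_1^T-Q^{1/2}Q^{1/2}\bigr).
\]
The matrix $A=CS'$ has the form (\ref{eqA}). Each of the six factors inside the large parentheses has squared Frobenius norm $O(n)$. So that term has entries $u_i^Tv_j$ with $\sum_i(\|u_i\|^2+\|v_i\|^2)=O(n)$. By Markov's inequality, deleting at most $\eta n/2$ indices from $U_1$ leaves a set $U$ on which $\|u_i\|$ and $\|v_i\|$ are $O(1)$. Replace the vectors outside $U$ by zero to obtain $F$.
\end{proof}

\subsection{Random Signs}

The next proof approximates a bounded matrix at a decreasing sequence of scales, and charges all corrections to one relative entropy. This device appears in the work of Burstein, Iosevich and Krause \cite{bik} on bounded orthonormal systems; see \cite{hr} for an earlier multiscale argument. We combine it with Theorem~\ref{thmwar} in order to handle the unbounded term $A$.

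\begin{lem}\label{lemsign}
For every $K$ and every $0<\beta\leq1/10$ there is $C$ with the following property. Let $3\leq\lambda\leq n$ and $2\leq k\leq\lambda$. Let $\Gamma$ be a set of at most $2\lambda n$ pairs $ij$ with $i<j$, and let $\xi_{ij}$ be independent uniform signs. With probability at least $1-e^{-n}$,
\[
\sum_{ij\in\Gamma}\xi_{ij}f_{ij}\leq6\beta\sum_{ij\in\Gamma}f_{ij}+Cn\log\lambda
\]
for all sets $U$, all $A\in\As(k,K)$ and all $K$-bounded $F$. Here $f_{ij}=\phi(A_{ij}+F_{ij})$ if $i,j\in U$, and $f_{ij}=0$ otherwise.
\end{lem}

\begin{proof}
Implied constants depend only on $K$ and $\beta$. Let $\sigma_l=(1+\beta)^{-l}$ and $w_l=\sigma_l^2-\sigma_{l+1}^2$. Let $J=O(\log\lambda)$ be the least integer with $\sigma_J^2\leq1/\lambda$.

\emph{Approximating $F$.} By Theorem~\ref{thmgro}, $F_{ij}=2K\,\mathbb{E}_\mu x_iy_j$ for a probability measure $\mu$ on $\{-1,1\}^{2n}$. Start with the uniform measure $\nu$. The relative entropy $\mathrm{KL}(\mu\|\nu)=\mathbb{E}_\mu\log(\mu/\nu)$ is then at most $2n\log2$.

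Run stages $l=0,\ldots,J-1$, and put $h_l=\beta\sigma_l/(2K)$. In stage $l$, as long as some $ij\in\Gamma$ and some sign $s$ satisfy
\[
s(\mathbb{E}_\mu x_iy_j-\mathbb{E}_\nu x_iy_j)>h_l,
\]
multiply $\nu$ by $\exp(sh_lx_iy_j)$ and normalize. By Hoeffding's lemma, this update changes $\mathrm{KL}(\mu\|\nu)$ by
\[
-sh_l\mathbb{E}_\mu x_iy_j+\log\mathbb{E}_\nu\exp(sh_lx_iy_j)\leq-h_l^2/2.
\]
Relative entropy is nonnegative. So the numbers $T_l$ of updates in the stages satisfy $\sum_lT_l\sigma_l^2=O(n)$. With $m_l=T_0+\cdots+T_l$, it follows that
\begin{equation}\label{eqbud}
\sum_{l<J}w_lm_l\leq\sum_{l<J}T_l\sigma_l^2=O(n).
\end{equation}
At the end of stage $l$ put $F^l_{ij}=2K\,\mathbb{E}_\nu x_iy_j$. Then $|F_{ij}-F^l_{ij}|\leq\beta\sigma_l$ on $\Gamma$.

\emph{Level sets.} Define
\[
\Gamma_l=\{ij\in\Gamma:\ i,j\in U,\ |A_{ij}+F^l_{ij}|\geq\sigma_l\},\qquad
\psi_{ij}=\sum_{l:\,ij\in\Gamma_l}w_l.
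\]
Let $ij\in\Gamma$ with $i,j\in U$, and let $z=|A_{ij}+F_{ij}|$. The pair lies in $\Gamma_l$ if $z\geq(1+\beta)\sigma_l$, and only if $z\geq(1-\beta)\sigma_l$. The sums of the $w_l$ telescope, so
\[
(1+\beta)^{-4}f_{ij}-\sigma_J^2\leq\psi_{ij}\leq(1-\beta)^{-2}f_{ij}.
\]
Consequently, for all $ij\in\Gamma$,
\begin{equation}\label{eqpsi}
|\psi_{ij}-f_{ij}|\leq4\beta f_{ij}+1/\lambda,\qquad\psi_{ij}\leq2f_{ij}.
\end{equation}

\emph{Counting.} Let $\mathcal{G}_{l,m}$ be the family of all sets $\Gamma_l$ that can arise with $m_l=m$. This family does not depend on the signs $\xi_{ij}$. We claim that
\begin{equation}\label{eqcount}
|\mathcal{G}_{l,m}|\leq\exp\bigl(C_1(n+m)\log\lambda\bigr)
\end{equation}
for some $C_1=O(1)$.

The updates commute. So $F^l$ is determined by a multiset of $m$ triples, each consisting of a pair, a sign and a stage. There are at most $N_0=\lceil4\lambda nJ\rceil$ triples, and the number of multisets is at most
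\[
\binom{N_0+m}{m}\leq\Bigl(1+\frac n{N_0}\Bigr)^{N_0}\Bigl(1+\frac{N_0}n\Bigr)^m=\exp\bigl(O((n+m)\log\lambda)\bigr).
\]
There are $2^n$ sets $U$. In (\ref{eqA}) there are $n^{O(k)}$ choices for $L$ and the matrix sizes, and $k\log n\leq\lambda\log n\leq n\log\lambda$. There are at most $(2ek)^{Kn}$ choices for the supports of $S$ and $S'$.

Fix all of these data. Each $A_{ij}$ is now a polynomial divided by $\det(S_L^TS_L)>0$. Both polynomials have degree $O(k)$ in at most $Kn$ variables. So $\Gamma_l$ is determined by the signs of $2|\Gamma|\leq4\lambda n$ polynomials of degree $O(k)$. After adding dummy variables and polynomials if necessary, Theorem~\ref{thmwar} bounds the number of patterns by $(O(k\lambda))^{Kn}$. This proves (\ref{eqcount}).

\emph{The union bound.} For a fixed set $\Gamma'\subseteq\Gamma$, the inequality $\cosh\beta\leq e^{\beta^2}$ gives
\[
\Pr\Bigl(\sum_{\Gamma'}\xi_{ij}>\beta|\Gamma'|+x/\beta\Bigr)\leq e^{-x}.
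\]
For $\Gamma'\in\mathcal{G}_{l,m}$ take $x=C_1(n+m)\log\lambda+n+m+l+2$, and sum over all $l$, $m$ and $\Gamma'$. With probability at least $1-e^{-n}$, every choice of $U$, $A$, $F$ and $l$ satisfies
\[
\sum_{\Gamma_l}\xi_{ij}\leq\beta|\Gamma_l|+O((n+m_l)\log\lambda).
\]
Multiply by $w_l$ and sum over $l$. By (\ref{eqbud}) and $\sum_lw_l\leq1$,
\[
\sum_\Gamma\xi_{ij}\psi_{ij}\leq\beta\sum_\Gamma\psi_{ij}+O(n\log\lambda).
\]
The lemma now follows from (\ref{eqpsi}), since $|\Gamma|/\lambda\leq2n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thmsam}]
Fix $k$. Let $E=E(G)$, let $E'$ be an independent copy of $E$, and let $\Gamma$ be their symmetric difference. Put $\xi_{ij}=1$ on $E'\setminus E$ and $\xi_{ij}=-1$ on $E\setminus E'$. Given $\Gamma$, these signs are independent and uniform. Let $K'$ be given by Lemma~\ref{lemstr} with $\eta/(2K)$ in place of $\eta$, and let $\beta=\eta/(48K)$. Let $\mathcal{E}$ be the event that $|\Gamma|\leq2\lambda n$ and that the conclusion of Lemma~\ref{lemsign} holds for $K'$ and $\beta$. As $\mathbb{E}|\Gamma|\leq\lambda n$, Chernoff's bound shows that $\mathcal{E}$ fails with probability at most $2e^{-n}$.

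Suppose that $E$ violates (\ref{eqsam}) for some $Y\in\Cs(k,K)$. Choose such a $Y$, depending only on $E$. Take $U$, $A$ and $F$ from Lemma~\ref{lemstr}, and define $f_{ij}$ as in Lemma~\ref{lemsign}. Write $f(E)$ for the sum of $f_{ij}$ over $E$, and put $\bar f=\rho\sum_{i<j}f_{ij}\leq K\rho nt/2$. The pairs not contained in $U$ have total weight at most $\eta nt/2$. Hence
\[
f(E)<\bar f-\eta\rho nt/2.
\]
Given $E$, the variable $f(E')$ has mean $\bar f$ and variance at most $\bar f$, and $\rho nt\geq n$. So, for large $n$, Chebyshev's inequality gives $|f(E')-\bar f|\leq\eta\rho nt/4$ with probability at least $1/2$. In that case
\[
\sum_\Gamma\xi_{ij}f_{ij}=f(E')-f(E)>\eta\rho nt/4,\qquad f(\Gamma)\leq2\bar f\leq K\rho nt.
\]
On $\mathcal{E}$, however, the first sum is at most $\eta\rho nt/8+Cn\log\lambda$. By (\ref{eqt}), this is at most $\eta\rho nt/4$ when $c\leq\eta/(8C)$. So (\ref{eqsam}) is violated for this $k$ with probability at most $4e^{-n}$. There are fewer than $n$ values of $k$.
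\end{proof}

\section{The Zero Pattern of the Cone $\Ks$}\label{seczero}

All three main results are deduced from the following theorem.

\begin{thm}\label{thmzero}
For every $0<\ep<1$ there are $c,\gamma>0$ such that w.h.p.\ the following holds for all $r$ and $H$ as in Theorem~\ref{main1}. If $\Ph$ is a uniform $n\times k$ matrix and $Y\in\Ks(H,\Ph)$, then $Y[N]=0$ for some set $N$ with $|N|\geq\gamma n>k$.
\end{thm}

\begin{proof}
Let $\delta=\ep/40$ and $\gamma=3\delta^2$. Take $c\leq\delta^2$ so that Theorem~\ref{thmsam} applies with $K=\lceil4/\delta^2\rceil$ and $\eta=\delta/2$. Then $t\geq\delta^{-2}$, so $\gamma n>k$. W.h.p.\ $G$ satisfies (\ref{eqsam}) and has at most $(1+\ep/2)\rho n^2/2$ edges. Fix such a graph $G$. The number of deleted edges is at most
\begin{equation}\label{eqdel}
(1-20\delta)\rho nt/2.
\end{equation}

\emph{Step 1: creating a diagonal.} Let $x_i=(a_i,w_i,b_i)$ be as in Lemma~\ref{lemiso}. Apply Lemma~\ref{lemridge} to the $b_i$ with $\tau=\delta^2t$. For $i\in V_0$, choose $d_i>0$ so large that every nonzero entry of $\widetilde Y=(d_id_jY_{ij})$ in the rows $V_0$ has absolute value at least $1$. Put
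\[
Q=(d_id_j\,b_i^T\Theta b_j),\qquad M=\widetilde Y+Q,\qquad\widetilde x_i=d_i\bigl(a_i,w_i,(I_n-\Theta)^{1/2}b_i\bigr).
\]
Then $M_{ij}=[\widetilde x_i,\widetilde x_j]$, and hence $\rank M\leq2k+2n/\tau\leq Kk$. The matrix $Q$ is positive semidefinite, vanishes in the rows $V_0$, and has unit diagonal on $V_1$. Since $\|Q\|\leq\tau$, each of its rows has squared norm at most $\delta^2t$.

\emph{Step 2: bounding the weight.} Apply Lemma~\ref{lemcap} to $\widetilde Y$ with $\Lambda=t/\delta$, and let
\[
Y'=(\mu_i\mu_j\widetilde Y_{ij})=(\mu_i\mu_jM_{ij})-(\mu_i\mu_jQ_{ij}).
\]
By (\ref{eqtri}), each row of $(\mu_i\mu_jM_{ij})$ has weight at most $4t/\delta$. So $Y'\in\Cs(k,K)$. Since $Y'$ vanishes on $E(H)$, the left side of (\ref{eqsam}) is at most the quantity (\ref{eqdel}). Therefore
\[
\wt(Y')\leq(1-19\delta)nt.
\]
In particular, at most $\delta n$ rows of $Y'$ have weight $\Lambda$. So $U=\{i:\mu_i=1\}$ has at least $(1-\delta)n$ elements, and $\widetilde Y[U]=Y'[U]$. By (\ref{eqtri}) again,
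\[
\wt(M[U])\leq\bigl(\sqrt{1-19\delta}+\delta\bigr)^2nt\leq(1-16\delta)nt.
\]

\emph{Step 3: bounding each row.} Let $\kappa_{ij}=\phi(M_{ij})$ for $i\neq j$, and let $\kappa_{ii}=1$. Then $\sum_{i,j\in U}\kappa_{ij}\leq(1-15\delta)n^2/k$. Choose $S\subseteq U$ to maximize
\[
g(S)=(1-4\delta)|S|^2/k-\sum_{i,j\in S}\kappa_{ij},
\]
and let $m=|S|$. As $g(U)\geq9\delta n^2/k$, we have $m\geq\delta n$, and hence $m/k\geq1/\delta$. For $i\in S$, the inequality $g(S)\geq g(S\setminus\{i\})$ gives
\begin{equation}\label{eqrow}
\sum_{j\in S}\kappa_{ij}\leq(1-4\delta)\frac mk+\frac12\leq(1-3\delta)\frac mk.
\end{equation}

\emph{Step 4: counting dimensions.} Choose $I\subseteq S\cap V_0$ maximal subject to $Y[I]=0$ and $|I|\leq k$. Let
\[
N=\{j\in S\setminus I:\ Y_{ij}=0\text{ for all }i\in I\}.
\]
If $i\in V_0$ and $Y_{ij}\neq0$, then $\kappa_{ij}=1$. So (\ref{eqrow}) yields
\begin{equation}\label{eqN}
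|N|\geq m-|I|(1-3\delta)m/k.
\end{equation}
If $|I|=k$, then $|N|\geq3\delta m\geq\gamma n$, and $Y[N]=0$ by Lemma~\ref{lemiso}. It remains to exclude the case $|I|<k$.

In that case $N\subseteq V_1$ by the maximality of $I$, so $M[N]$ has unit diagonal. Lemma~\ref{lemtur}, (\ref{eqrow}) and (\ref{eqN}) give
\[
n_+(M[N])\geq\frac{|N|}{(1-3\delta)m/k}>k-|I|.
\]
Thus the span of the $\widetilde x_j$, $j\in N$, contains a subspace of dimension greater than $k-|I|$ on which $[\cdot,\cdot]$ is positive definite. The vectors $\widetilde x_i$, $i\in I$, are linearly independent because $\Ph$ is uniform. They are orthogonal to all $\widetilde x_j$ with $j\in I\cup N$, because $M$ and $\widetilde Y$ agree in the rows $V_0$. Adjoining them gives a subspace of dimension greater than $k$ on which the form is positive semidefinite. This contradicts (\ref{eqdim}).
\end{proof}

The next lemma is the usual lateration step, stated for the cone.

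\begin{lem}\label{lemlat}
Let $\Ph$ be uniform and $Y\in\Ks(H,\Ph)$. If $N$ is maximal subject to $Y[N]=0$, then every vertex outside $N$ has fewer than $k$ neighbours in $N$ in the graph $H$.
\end{lem}

\begin{proof}
Otherwise, apply Statement 2 of Lemma~\ref{lemiso} to a set $I$ of $k$ such neighbours. It shows that the vertex can be added to $N$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main1}]
Apply Theorem~\ref{thmzero} to a matrix $Y\in\Ks(H,\Ph)$ with the largest number of nonzero entries. Every $Y'$ in the cone vanishes wherever $Y$ does, since otherwise $Y+sY'$ would have more nonzero entries for small $s>0$. So $Y'[N]=0$ for all $Y'\in\Fs$, and any two vertices of $N$ are universally linked.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main2}]
If $c$ is small, Chernoff's bound and a union bound show that w.h.p.\ $G$ has two properties. All of its degrees are at most $(1+\ep/4)\lambda$. Every cut whose smaller side has $s$ vertices has at least $(1-\ep/4)\lambda s/2$ edges.

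Let $Y\in\Ks(H,\Ph)$. By Theorem~\ref{thmzero}, there is a maximal set $N$ with $Y[N]=0$ such that $|N|\geq\gamma n$. Suppose that its complement $S$ is nonempty, and put $s=\min\{|N|,|S|\}\geq\gamma|S|$. Since $k\geq2$, at most $(1-\ep)(1+\ep/4)\lambda s/2$ edges between $N$ and $S$ were deleted. So $H$ has at least $\ep\lambda s/4\geq\ep\gamma\lambda|S|/4$ such edges. When $c\leq\ep\gamma/4$ this is at least $k|S|$, which contradicts Lemma~\ref{lemlat}. Hence $\Ks(H,\Ph)=\{0\}$, and Lemma~\ref{lemcone} applies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main3}]
Suppose first that a vertex $v$ has degree at most $r$. Reflect $p^v$ in the hyperplane through $r$ other points that include its neighbours. In general position, this gives an equivalent framework in which some distance has changed. So the degree condition is necessary.

If $\lambda<0.9\log n$, then w.h.p.\ $G$ has an isolated vertex. We may therefore assume that $\lambda\geq0.9\log n$. Take $c$ and $\gamma$ from Theorem~\ref{thmzero} with $\ep=1/2$. Suppose that $G$ has minimum degree at least $k$ and that $0\neq Y\in\Ks(G,\Ph)$. Choose a maximal $N$ with $Y[N]=0$ and $|N|\geq\gamma n$. Let $S$ be a connected component of $G-N$, and let $s=|S|$. By Lemma~\ref{lemlat}, we have $2\leq s\leq(1-\gamma)n$, and at most $s\lambda/\log\lambda$ edges leave $S$.

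The number of edges leaving a fixed set of size $s$ is binomial with mean $\lambda s(1-s/n)\geq\gamma\lambda s$. So the expected number of connected sets with these properties is at most
\[
\sum_s\binom ns s^{s-2}\rho^{s-1}e^{-(1-o(1))\lambda s(1-s/n)}\leq n\sum_se^{-(1-o(1))\lambda s(1-s/n)},
\]
where the $o(1)$ terms are uniform in $s$. For large $n$, the values $2\leq s\leq n/10$ contribute at most $n\sum_{s\geq2}n^{-0.8s}$, and the others contribute at most $n^2e^{-\gamma\lambda n/20}$. Both bounds tend to $0$. Thus w.h.p.\ no such $Y$ exists, and Lemma~\ref{lemcone} applies.
\end{proof}

Finally, Theorem~\ref{thmzero} has a consequence that does not require general position.

\begin{cor}\label{corend}
W.h.p.\ the following holds for all $r$ and $H$ as in Theorem~\ref{main1}. Every matrix in $\mathcal{Y}(H)$ has at least $r+2$ nonnegative eigenvalues. Every framework of $H$ that affinely spans $\R^r$ has a nonzero positive semidefinite stress matrix.
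\end{cor}

\begin{proof}
Suppose that $Y\in\mathcal{Y}(H)$ is negative definite on a subspace of codimension $k$. After a small perturbation, this subspace is $\Ns(\Ph^T)$ for a uniform $\Ph$. Theorem~\ref{thmzero} gives $Y[N]=0$ with $|N|>k$. The subspace then contains a nonzero vector $z$ supported on $N$, and $z^TYz=0$. This contradiction proves the first assertion.

If a framework $(H,p)$ has no nonzero positive semidefinite stress matrix, then it is equivalent to an $(n-1)$-dimensional framework $(H,q)$; see \cite{alf}. In that case $D_q-D_p$ is negative definite on the Gale space of $p$, contrary to the first assertion.
\end{proof}

\end{document}
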